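# A SHORT PROOF OF THE ORACLE INEQUALITY FOR ROBUST MULTICLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary, self-contained proof of the oracle inequality for multiclass ρ-estimation, the main theorem of *Beyond Likelihood: Robust Multiclass Classification with Transformers*. Completing one square bounds an exponential moment of the ρ-contrast under an arbitrary data distribution. Markov's inequality on a single finite cover then yields the theorem. The argument needs no variance bound, Bernstein inequality, or empirical-process theory. It gives the universal constant the value 25 and removes the assumption that the class probabilities are bounded away from zero. As a complement, we give a short, independent proof of the Transformer approximation bound in the same paper.

## 1 INTRODUCTION

A probabilistic classifier should remain accurate when its model is slightly wrong or a few labels are corrupted. Maximum likelihood offers no such guarantee, since one observation can change a log-likelihood ratio by an arbitrary amount. The ρ-estimators of Baraud et al. (2017) and Baraud & Birgé (2018) replace the logarithm by a bounded function. For softmax models, Anonymous (2026, Theorem 1) shows that their squared Hellinger loss is at most a constant times the sum of the best approximation error and an entropy term. We refer to that paper as the source.

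The proof in the source transfers covering numbers from logits to comparison functions and localizes the resulting class. It then bounds the ρ-dimension with a maximal inequality from Chen (2025), and invokes the general oracle inequality of Baraud & Birgé (2018, Theorem 1). The latter rests on concentration for suprema of empirical processes. It also requires two inequalities, for the mean and the second moment of the contrast, which have a separate proof (Baraud & Birgé, 2018, Proposition 3).

Lighter arguments are known for related estimators. Combining exponential bounds for tests with a union bound over a net goes back to Le Cam (1973) and underlies T-estimation (Birgé, 2006). Laplace transforms replace empirical-process theory in the analysis of randomized counterparts of ρ-estimators (Baraud & Birgé, 2020; Khribch & Alquier, 2026; Baraud & Romon, 2026). There the transform is controlled through first and second moments and a Bernstein-type bound. We keep the classical net argument and show that the Laplace transform of the ρ-contrast at $1/2$ can be bounded directly, without either moment inequality. The calculation borrows the idea of completing a square around an intermediate density from Baraud (2011). It is also close in spirit to the tests of Birgé (2013), which use linear combinations of root densities.

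This paper makes two contributions.

- **An elementary proof of the oracle inequality.** One short lemma and a union bound prove the main theorem for the same estimator, with independent observations that need not be identically distributed. The constants are explicit, and no lower bound on the class probabilities is used.
- **A direct approximation argument.** The bound in the other theorem of the source, on approximation near manifolds, follows from a nearest-neighbor construction. This part is not needed for the oracle inequality.

Section 2 fixes the setting, Section 3 states the oracle inequality, and Section 4 treats Transformers. The appendix contains the proofs and a comparison with earlier arguments.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta_K$ for the set of probability vectors in $\mathbb R^K$, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

## 2 STATISTICAL SETTING

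The data are independent pairs $(X_i,Y_i)\in\mathcal X\times[K]$, $i\in[n]$. The source takes $\mathcal X=[0,1]^{d_{\rm in}\times D}$, but the oracle inequality holds on any measurable space. Let $P_{X_i}$ be the law of $X_i$ and $Q_i^\star(\cdot\mid x)$ the conditional law of $Y_i$ given $X_i=x$. These laws are arbitrary, and the target is $\mathbf Q^\star=(Q_1^\star,\dots,Q_n^\star)$.

A measurable logit function $f:\mathcal X\to\mathbb R^K$ defines

$$Q_f(k\mid x)=\frac{e^{f_k(x)}}{\sum_{\ell=1}^K e^{f_\ell(x)}},\qquad \mathbf Q_f=(Q_f,\dots,Q_f).$$

For $p,q\in\Delta_K$, put

$$h^2(p,q)=\frac12\sum_{k}\big(\sqrt{p_k}-\sqrt{q_k}\big)^2=1-\sum_k\sqrt{p_kq_k}.$$

The loss between tuples of conditional laws is

$$\mathbf h^2(\mathbf Q,\mathbf Q')=\sum_{i=1}^n\int h^2\big(Q_i(\cdot\mid x),Q_i'(\cdot\mid x)\big)\,dP_{X_i}(x).$$

As a multiple of an $L^2$ distance between square roots, $\mathbf h$ satisfies the triangle inequality.

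## 3 THE ESTIMATOR AND ITS THEORETICAL PERFORMANCE

Fix a finite or countable class $\mathcal F$ of logit functions. With $\psi(t)=(t-1)/(t+1)$, the contrast and the criterion are

$$\rho(f,g)=\sum_{i=1}^n\psi\left(\sqrt{\frac{Q_g(Y_i\mid X_i)}{Q_f(Y_i\mid X_i)}}\right),\qquad \Upsilon(f)=\sup_{g\in\mathcal F}\rho(f,g).$$

Softmax probabilities are positive, so every ratio is well defined. Since $\psi(1/t)=-\psi(t)$, we have $\rho(f,g)=-\rho(g,f)$. A ρ-estimator is a measurable choice of $\widehat f\in\mathcal F$ with

$$\Upsilon(\widehat f)\le\inf_{f\in\mathcal F}\Upsilon(f)+1. \tag{1}$$

Let $d_\infty(f,g)=\sup_x\max_k|f_k(x)-g_k(x)|$. We denote by $\mathcal N(\eta,\mathcal F,d_\infty)$ the least number of closed $\eta$-balls centered in $\mathcal F$ that cover $\mathcal F$.

**Theorem 1.** *Let $V,A\ge1$ satisfy $\log\mathcal N(\eta,\mathcal F,d_\infty)\le V\log(A/\eta)$ for all $0<\eta\le1$. Then, for every ρ-estimator $\widehat f$ and every $\xi>0$,*

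$$\mathbb P\left\{\mathbf h^2(\mathbf Q^\star,\mathbf Q_{\widehat f})>25\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,\mathbf Q_f)+20\,V\log(2A\sqrt n)+10\,\xi\right\}\le e^{-\xi}.$$

The proof is in Appendix A.1. Theorem 1 of the source assumes in addition that $c_{\mathcal F}=\inf_{f,x,y}Q_f(y\mid x)>0$. Its threshold is

$$C\left[\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,\mathbf Q_f)+V\log\left(\frac{2A\sqrt n}{\sqrt{c_{\mathcal F}}}\right)+\xi\right]$$

for an unspecified universal constant $C$. Because $c_{\mathcal F}\le1$, our statement implies that theorem in full, with $C=25$. Integration in $\xi$ gives

$$\mathbb E\,\mathbf h^2(\mathbf Q^\star,\mathbf Q_{\widehat f})\le25\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,\mathbf Q_f)+20\,V\log(2A\sqrt n)+10.$$

The contamination bound and the convergence rates in the source use the oracle inequality only through its statement, so their derivations carry over unchanged.

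## 4 APPROXIMATION USING TRANSFORMERS

Now let $\mathcal X=[0,1]^{d_{\rm in}\times D}$ and $t=d_{\rm in}D$. We use the Transformer model of the source with a single one-head attention layer:

$$T=F_{\rm FF}^{(1)}\circ F_{\rm SA}\circ F_{\rm FF}^{(0)}\circ F_{\rm EB}. \tag{2}$$

Here $F_{\rm EB}(x)=\mathbf Wx+\mathbf B$ for matrices $\mathbf W$ and $\mathbf B$, and each $F_{\rm FF}^{(r)}$ applies one ReLU network to every column. The attention layer is

$$F_{\rm SA}(z)=z+\mathbf W_O\mathbf W_Vz\,\operatorname{softmax}\big(z^\top\mathbf W_K^\top\mathbf W_Qz\big),$$

with the softmax taken columnwise.

**Theorem 2.** *Let $\mathcal M\subset\mathcal X$ be a compact submanifold of dimension $d_{\mathcal M}$, and let $0<\beta\le1$ and $B_0>0$. Let $u:\mathcal X\to[-B_0,B_0]$ satisfy $|u(x)-u(x')|\le B_0\|x-x'\|_{\rm F}^\beta$. For each $\varepsilon\in(0,1)$, some Transformer of the form (2) satisfies*

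$$\big|[T(x)]_{1,1}-u(x)\big|\le\varepsilon+B_0\operatorname{dist}(x,\mathcal M)^\beta,\qquad x\in\mathcal X.$$

*Its width and number of nonzero parameters are $O(\varepsilon^{-d_{\mathcal M}/\beta})$, its depth is $O(1+\log(1/\varepsilon))$, and its parameters have magnitude $O(\varepsilon^{-2/\beta})$. The implied constants depend only on $\mathcal M$, $d_{\rm in}$, $D$, $\beta$ and $B_0$.*

On the $\zeta$-neighborhood of $\mathcal M$, Theorem 3 of the source gives error $\varepsilon+\Gamma\zeta^\beta$ with $O(\varepsilon^{-q/\beta})$ parameters, where $\Gamma>2B_0$ and $q\ge d_{\mathcal M}$. Theorem 2 attains these bounds with a different network. We count nonzero parameters in keeping with the source, whose width and parameter bounds are also of the same order.

## REFERENCES

Anonymous. Beyond likelihood: Robust multiclass classification with Transformers. Submission to ICLR 2027, 2026.

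Raman Arora, Amitabh Basu, Poorya Mianjy, and Anirbit Mukherjee. Understanding deep neural networks with rectified linear units. In *International Conference on Learning Representations*, 2018.

Yannick Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151:353–401, 2011.

Yannick Baraud and Lucien Birgé. Rho-estimators revisited: General theory and applications. *The Annals of Statistics*, 46(6B):3767–3804, 2018.

Yannick Baraud and Lucien Birgé. Robust Bayes-like estimation: Rho-Bayes estimation. *The Annals of Statistics*, 48(6):3699–3720, 2020.

Yannick Baraud and Gabriel Romon. Statistical inference via T-posterior randomised estimators. *arXiv:2605.03674*, 2026.

Yannick Baraud, Lucien Birgé, and Mathieu Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207(2):425–517, 2017.

Lucien Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)*, 42(3):273–325, 2006.

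Lucien Birgé. Robust tests for model selection. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*, IMS Collections 9, pp. 47–64, 2013.

Juntong Chen. Robust classification with convolutional neural networks. *Communications in Information and Systems*, 25(4):787–812, 2025.

Yuling Jiao, Yanming Lai, Defeng Sun, Yang Wang, and Bokai Yan. Approximation bounds for transformer networks with application to regression. *arXiv:2504.12175*, 2025.

El Mahdi Khribch and Pierre Alquier. Robust Bayesian inference via variational approximations of generalized rho-posteriors. *arXiv:2601.07325*, 2026.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

Ryumei Nakada and Masaaki Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174):1–38, 2020.

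Zhongjie Shi and Wenjing Liao. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. *arXiv:2605.08811*, 2026.

Ali Siahkamari, Aditya Gangrade, Brian Kulis, and Venkatesh Saligrama. Piecewise linear regression via a difference of convex functions. In *International Conference on Machine Learning*, 2020.

## A APPENDIX

### A.1 PROOF OF THE STATISTICAL RESULT

The following lemma concerns a single observation. The vector $s$ plays the role of the true law, and $p$ and $q$ are two candidates.

**Lemma 1.** *For all $s,p,q\in\Delta_K$ such that $p$ and $q$ have positive entries,*

$$\sum_k s_k\exp\left\{\frac12\psi\left(\sqrt{\frac{q_k}{p_k}}\right)\right\}\le1+2h^2(s,p)-\frac14h^2(p,q).$$

*Proof.* Set $m_k=(3\sqrt{p_k}+\sqrt{q_k})/4$. Since $e^z\le1/(1-z)$ for $z<1$,

$$\exp\left\{\frac12\cdot\frac{\sqrt{q_k}-\sqrt{p_k}}{\sqrt{q_k}+\sqrt{p_k}}\right\}\le\frac{2(\sqrt{p_k}+\sqrt{q_k})}{3\sqrt{p_k}+\sqrt{q_k}}=2-\frac{\sqrt{p_k}}{m_k}.$$

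Multiply by $s_k$ and sum. As $(\sqrt{s_k}-m_k)^2\ge0$ gives $s_k/m_k\ge2\sqrt{s_k}-m_k$, the sum is at most

$$\Big(2-2\sum_k\sqrt{s_kp_k}\Big)+\sum_k m_k\sqrt{p_k}=2h^2(s,p)+1-\frac14h^2(p,q).\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal C\subseteq\mathcal F$ be a $(1/n)$-cover of cardinality $N$, with $\log N\le V\log(An)$. Fix $f\in\mathcal F$ and put

$$b=\mathbf h^2(\mathbf Q^\star,\mathbf Q_f),\qquad Z(g)=\rho(f,g)+\frac12\mathbf h^2(\mathbf Q_f,\mathbf Q_g),\qquad S=\sup_{g\in\mathcal F}Z(g).$$

**Step 1: A union bound on the cover.** Fix $g$. Apply Lemma 1 conditionally on $X_i=x$, with $s=Q_i^\star(\cdot\mid x)$, $p=Q_f(\cdot\mid x)$ and $q=Q_g(\cdot\mid x)$, and integrate over $x$. Independence and $1+z\le e^z$ give

$$\mathbb E\,e^{\rho(f,g)/2}\le\exp\Big\{2b-\frac14\mathbf h^2(\mathbf Q_f,\mathbf Q_g)\Big\},\qquad\text{that is,}\qquad \mathbb E\,e^{Z(g)/2}\le e^{2b}.$$

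By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$,

$$\max_{g\in\mathcal C}Z(g)\le4b+2\log N+2\xi. \tag{3}$$

**Step 2: Passage to the whole class.** Given $g\in\mathcal F$, choose $g'\in\mathcal C$ with $d_\infty(g,g')\le1/n$. Fix $x$, and let $p,q,q'$ be the probability vectors of $f,g,g'$ at $x$. The softmax formula gives $|\log q_k-\log q'_k|\le2/n$ for all $k$.

Since $\psi(\sqrt z)=\tanh(\frac14\log z)$ and $\tanh$ is 1-Lipschitz, corresponding summands of $\rho(f,g)$ and $\rho(f,g')$ differ by at most $1/(2n)$. Also,

$$h^2(p,q)-h^2(p,q')=\sum_k\sqrt{p_kq'_k}\left(1-\sqrt{q_k/q'_k}\right)\le1-e^{-1/n}\le\frac1n.$$

Summing over the $n$ observations gives $Z(g)\le Z(g')+\frac12+\frac12$. Hence

$$S\le\max_{g\in\mathcal C}Z(g)+1. \tag{4}$$

**Step 3: Comparison with the estimator.** We have $\Upsilon(f)\le S$, because $\rho(f,g)\le Z(g)$ for all $g$. Antisymmetry of $\rho$ and (1) therefore yield

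$$\frac12\mathbf h^2(\mathbf Q_f,\mathbf Q_{\widehat f})=Z(\widehat f)+\rho(\widehat f,f)\le S+\Upsilon(\widehat f)\le S+\Upsilon(f)+1\le2S+1.$$

Now use the triangle inequality and $(y+z)^2\le5y^2+\frac54z^2$. On the event (3), inequality (4) gives

$$\mathbf h^2(\mathbf Q^\star,\mathbf Q_{\widehat f})\le5b+5S+\frac52\le25b+10\Big(\log N+\frac34\Big)+10\xi.$$

Here $\log N+\frac34\le V\log(4An)\le2V\log(2A\sqrt n)$. This proves the stated bound with $b$ in place of the infimum.

Finally, let $f$ run through a deterministic sequence along which $b$ decreases to the infimum. The events on which the bound fails then increase to the event in the theorem, and each has probability at most $e^{-\xi}$. $\square$

### A.2 PROOF OF THE APPROXIMATION RESULT

The construction combines familiar devices: covers of a low-dimensional support (Nakada & Imaizumi, 2020), interpolation by a difference of two maxima of affine functions (Siahkamari et al., 2020), ReLU trees for maxima (Arora et al., 2018), and attention as column averaging (Jiao et al., 2025). Shi & Liao (2026) treat exact manifolds by a related local-to-global approach.

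*Proof of Theorem 2.* Put $r=\frac12(\varepsilon/B_0)^{1/\beta}$ and $\lambda=2B_0/r^2$. The manifold is covered by finitely many Lipschitz images of $d_{\mathcal M}$-dimensional cubes. It therefore has an $r$-cover $c_1,\dots,c_N\in\mathcal M$ with $N=O(\varepsilon^{-d_{\mathcal M}/\beta})$. Repeating points if necessary, we take $N\ge2$ to be a power of two.

**Step 1: A continuous nearest-neighbor rule.** Define the affine functions $\ell_j(x)=2\langle x,c_j\rangle-\|c_j\|_{\rm F}^2$, and let

$$U(x)=\max_j\{u(c_j)+\lambda\ell_j(x)\}-\max_j\lambda\ell_j(x).$$

Fix $x\in\mathcal X$, write $d_j=\|x-c_j\|_{\rm F}$, and let $i$ minimize $d_i$. Since $\ell_j(x)=\|x\|_{\rm F}^2-d_j^2$,

$$U(x)=\max_j\{u(c_j)-\lambda(d_j^2-d_i^2)\}.$$

If $j$ attains this maximum, then

$$u(c_i)\le U(x)\le u(c_j),\qquad \lambda(d_j^2-d_i^2)\le u(c_j)-u(c_i)\le2B_0.$$

Thus $d_i\le d_j\le d_i+r\le\operatorname{dist}(x,\mathcal M)+2r$. The Hölder condition now gives

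$$|U(x)-u(x)|\le B_0\big(\operatorname{dist}(x,\mathcal M)+2r\big)^\beta\le B_0\operatorname{dist}(x,\mathcal M)^\beta+\varepsilon.$$

**Step 2: Realization as a Transformer.** Let $\sigma$ denote the ReLU. The embedding sends the $j$-th column $x_j$ to $(x_j,e_j)$, where $e_j$ is the $j$-th basis vector of $\mathbb R^D$. As the entries of $x_j$ lie in $[0,1]$, the vector $\sigma\big(x_j+((e_j)_l-1)\mathbf 1\big)$ equals $x_j$ when $l=j$ and vanishes otherwise.

The first feedforward block stacks these vectors over $l\in[D]$ into $v_j\in\mathbb R^t$ and outputs $(v_j,0)\in\mathbb R^{2t}$. Note that $\sum_jv_j=\operatorname{vec}(x)$. Take $\mathbf W_K=\mathbf W_Q=0$, so that all attention weights equal $1/D$, and take $\mathbf W_V=(\mathbf I_t\ \ 0)$ and $\mathbf W_O=(0\ \ D\mathbf I_t)^\top$. The $j$-th token becomes $(v_j,\operatorname{vec}(x))$.

The last block computes the two maxima defining $U$ by binary trees, using $\max(y,z)=\sigma(y-z)+\sigma(z)-\sigma(-z)$, and subtracts them. It has $\log_2N$ hidden layers and $O(N)$ units. Each unit in the first layer has at most $t+1$ nonzero parameters, of magnitude $O(\varepsilon^{-2/\beta})$. Each later unit has at most six, all equal to $\pm1$. Hence $[T(x)]_{1,1}=U(x)$, with the stated size bounds. $\square$

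### A.3 COMPARISON WITH EXISTING PROOFS

Table 1 lists the tools behind the closest Hellinger oracle inequalities.

Table 1: Ingredients of selected proofs.

| Work | Estimator | Control of one comparison | Passage to the class |
|---|---|---|---|
| Anonymous (2026), through Baraud & Birgé (2018) | ρ-estimator | Mean and second-moment inequalities | Localization, maximal inequality, ρ-dimension, concentration of suprema |
| Khribch & Alquier (2026) | Randomized | The same two inequalities and a Bernstein bound | PAC-Bayes inequality |
| Birgé (2006; 2013) | T-estimator | Exponential bounds for a different test | Estimator built on a net, union bounds |
| This paper | ρ-estimator | Lemma 1 | One cover, one union bound |

Step 3 in Appendix A.1 is the usual comparison argument of ρ-estimation, and the use of a cover is classical. One could therefore already shorten the proof in the source by combining a cover with Bernstein's inequality and Proposition 3 of Baraud & Birgé (2018). A complete proof along those lines must still establish both parts of that proposition,

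$$\mathbb E_s\,\psi\big(\sqrt{q/p}\big)\le4h^2(s,p)-\tfrac38h^2(s,q),\qquad \mathbb E_s\,\psi^2\big(\sqrt{q/p}\big)\le3\sqrt2\,\big[h^2(s,p)+h^2(s,q)\big],$$

and then balance the variance against the negative part of the mean. Lemma 1 replaces both inequalities and the Bernstein step by two displayed lines.

Our argument does use the finite sup-norm cover assumed in the source. It does not recover the general theory of Baraud & Birgé (2018), which also applies to models without such covers.
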